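# Mixed Signum Consensus Protocols Have Unique Solutions on All Networks Exactly for Inner Product Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei, Besselink, Wu, Sandberg and Johansson proposed a consensus protocol on weighted undirected graphs in which some agents apply the direction-preserving signum $w/\|w\|$ and the others apply Lipschitz laws. We ask whether the initial state determines the Filippov solution when at least one agent is continuous. It does so on all networks if and only if the norm is induced by an inner product. For the $\ell_p$ norm on $\mathbb R^k$ this means $k=1$ or $p=2$. For $k\ge3$ and $p\neq2$, uniqueness fails on an open set of initial states of a network with four signum agents and three linear ones. For $k\ge4$ and $p$ large or infinite, it can fail with a single continuous agent. Every solution then reaches consensus in finite time, yet each initial state in an open set has a continuum of consensus values. Limiting the continuous agents to unit speed restores uniqueness for every norm.

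## 1 Introduction

Signum feedback is a standard way to bring a multi-agent system to consensus in finite time [2]. Wei et al. [1] extended it to agents in $\mathbb R^k$ by means of the direction-preserving signum $w/\|w\|_p$. They proved that all Filippov solutions reach a static consensus in finite time if exactly one agent uses a Lipschitz law instead. Their theorem holds for every $p\in[1,\infty]$, and the norm looks harmless: it rescales each agent's speed and leaves its direction alone. The theorem does not say how many solutions there are. In this paper we ask whether the protocol is deterministic.

Known failures of uniqueness for signum consensus have other causes. If all agents are discontinuous, a network that has reached consensus can drift at different velocities [3]. On directed graphs, the scalar edgewise protocol can have several sliding velocities [4]. Neither happens here, since the graph is undirected and each sliding mode has a unique velocity. For another discontinuous model on undirected graphs, the bounded-confidence model, Filippov solutions are unique for almost every initial state [5].

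The closest general results concern relay and complementarity systems. A P-matrix condition gives uniqueness for linear relay systems within a class of piecewise regular solutions [6], but further solutions can emerge from an accumulation of switchings [7]. Mandelbaum [8] found this effect in the Skorokhod problem; see also [9,10] and the account in [11]. Uniqueness for that problem is tied to oblique projections [12]. We borrow the idea of an accumulating cascade of projections from these works. There the matrix and the input are chosen freely, whereas here both must be produced by a symmetric Laplacian and a given norm.

We make four contributions, all for networks with at least one continuous agent.

1. Solutions are unique on all networks if and only if the norm comes from an inner product (Theorem 3). Non-Euclidean planes are included, although the radial projection is nonexpansive in some of them [13,14].
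2. For $\ell_p$ with $k\geq3$ and $p\ne2$, there is a seven-agent network on which uniqueness fails on an open set (Theorem 1).
3. For $k\ge4$ and $p$ large or infinite, there is a network in the finite-time regime of [1] on which even the consensus value is undetermined on an open set (Theorem 2).
4. Solutions are unique for every norm if no continuous agent is faster than the signum agents (Proposition 1).

Section 2 collects the tools, Section 3 formulates the problem, Section 4 contains the results and Section 5 concludes.

**Notation.** We write $\|\cdot\|$ for a given norm on $\mathbb R^k$, $B$ for its closed unit ball and $|\cdot|$ for the Euclidean norm. For $w\neq0$ put $\operatorname{sign}w=w/\|w\|$ and $\operatorname{Sign}w=\{\operatorname{sign}w\}$. Put $\operatorname{sign}0=0$ and $\operatorname{Sign}0=B$. The radial projection is $\Pi v=v/\max(1,\|v\|)$. A unit vector $e$ is *smooth* if the norm is differentiable there, and $e^*$ then denotes the derivative. Smooth vectors are dense in the unit sphere. Matrices indexed by agents act on stacked vectors agent by agent.

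## 2 Preliminaries

Graphs are finite, connected and undirected, with node set $\mathcal I$, weights $a_{ij}$, degrees $d_i=\sum_ja_{ij}$ and Laplacian $L$. For a proper subset $Z\subset\mathcal I$, the submatrix $L_{ZZ}$ is positive definite. Its inverse has nonnegative entries, which are positive if $Z$ induces a connected subgraph.

Let $F$ be an upper semicontinuous map with nonempty compact convex values. We use three standard facts about $\dot x\in F(x)$ from [16,17]. In the first two, solutions that start in a bounded set are assumed to be uniformly bounded.

- **(F1)** A sequence of solutions with convergent initial states has a subsequence that converges locally uniformly to a solution. In particular, if solutions are unique, they form a continuous semiflow.
- **(F2)** The set reachable from a given state at a given time is compact and connected.
- **(F3)** Let $F$ be defined on a locally compact set $S$, and let $F(x)$ contain a vector tangent to $S$ at every $x\in S$. Then from each point of $S$ there is a solution that stays in $S$ for a positive time.

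For $k=2$, the *antinorm* is $\|\xi\|_{\rm a}=\max_{u\in B}\det(u,\xi)$; see [14]. For a smooth unit vector $e$ let $T_e\xi=\xi-e^*(\xi)e$. The functional $\det(\cdot,T_e\xi)$ is a multiple of $e^*$, so

$$\|T_e\xi\|_{\rm a}=|\det(e,T_e\xi)|=|\det(e,\xi)|\le\|\xi\|_{\rm a}.\tag{1}$$

## 3 Problem formulation

The protocol of [1] is

$$\dot x_i=f_i(w_i),\qquad w_i=\sum_ja_{ij}(x_j-x_i),\qquad x_i\in\mathbb R^k.\tag{2}$$

Thus $w=-Lx$, and every $w$ with $\sum_iw_i=0$ occurs.

**Assumption 1.** The set $\mathcal I$ is the disjoint union of $\mathcal I_c\neq\emptyset$ and $\mathcal I_d$. For $i\in\mathcal I_c$, the law $f_i$ is locally Lipschitz and $f_i(w)$ is a positive multiple of $w$. For $i\in\mathcal I_d$, $f_i=\operatorname{sign}$.

A *network* is a graph together with such laws. Solutions are Filippov solutions, taken forward in time.

**Aim.** Determine the norms for which every network has exactly one solution from every initial state.

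**Lemma 1.** *The solutions of (2) are the absolutely continuous functions that satisfy, almost everywhere,*

$$\dot x_i=f_i(w_i)\quad(i\in\mathcal I_c),\qquad\dot x_i\in\operatorname{Sign}w_i\quad(i\in\mathcal I_d).$$

*Along each solution, the convex hull of the agents does not grow.*

*Proof.* The vectors $(w_i)_{i\in\mathcal I_d}$ and $(x_i)_{i\in\mathcal I_c}$ form a linear coordinate system. Hence the arguments of the signum functions vary independently, and the Filippov set is the stated product.

Let $\ell$ be a linear functional. At almost every time, the derivative of $\max_i\ell(x_i)$ equals $\ell(\dot x_i)$ for every maximizer $i$. If all agents are maximizers, this is zero, as we see by taking $i\in\mathcal I_c$. Otherwise some maximizer has $\ell(w_i)<0$, and the derivative is negative. ∎

In particular, solutions exist for all time and (F1) and (F2) apply. For $Z\subset\mathcal I_d$ put

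$$M=L_{ZZ},\qquad G=M^{-1},\qquad b_i(x)=\sum_{j\notin Z}a_{ij}f_j(w_j)\quad(i\in Z).$$

Wherever $w_j\neq0$ for all $j\in\mathcal I_d\setminus Z$, the map $b$ is locally Lipschitz and

$$\dot w_Z=b(x)-M\dot x_Z.\tag{3}$$

Let $X_Z=\{x:w_Z=0\}$ and $Z(x)=\{i\in\mathcal I_d:w_i(x)=0\}$. Sliding on $X_Z$ takes place with velocity $\dot x_Z=Gb(x)$.

## 4 Main results

### 4.1 Two sufficient conditions

**Proposition 1.** *A network has exactly one solution from each initial state if*

*(i) the norm is induced by an inner product, or*

*(ii) $\|f_i(w)\|\le1$ for all $i\in\mathcal I_c$ and all $w$.*

*Proof.* (i) Take $Z=\mathcal I_d$, let $\Delta$ denote the difference of two solutions, and use the given inner product to define

$$V=\langle\Delta w_Z,G\Delta w_Z\rangle+\sum_{i\in\mathcal I_c}\|\Delta x_i\|^2.$$

This is a positive definite quadratic form in $\Delta x$. By (3), $\dot V=-2\sum_{i\in Z}\langle\Delta w_i,\Delta\dot x_i\rangle+O(V)$. The sum is nonnegative because $\operatorname{Sign}$ is the subdifferential of the norm. Gronwall's inequality finishes the proof.

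(ii) We use a monotonicity that appears in [1]. If $i\in\mathcal I_d$ and $w_i\ne0$, then $\frac{d}{dt}\|w_i\|\le\sum_ja_{ij}\|\dot x_j\|-d_i\le0$. So a vanishing $w_i$ stays zero. For a short time, every solution from $x^0$ therefore slides on $X_Z$ with $Z=Z(x^0)$, and solves the same Lipschitz differential equation. ∎

### 4.2 Branching on open sets

Fix a state $x^0$ and let $Z=Z(x^0)$. A *branch* at $x^0$ consists of a set $A\subset Z$, vectors $(u_i)_{i\in Z}$ and numbers $(\mu_i)_{i\in Z}$ such that

$$(M+\operatorname{diag}\mu)u=b(x^0)\tag{4}$$

and the following hold:

- for $i\notin A$, we have $\mu_i=0$ and $\|u_i\|<1$;
- for $i\in A$, we have $\mu_i>0$ and $\|u_i\|=1$, and the norm is $C^1$ near $u_i$.

The branch is *nondegenerate* if the matrix

$$\Big([(M+\operatorname{diag}\mu)^{-1}]_{ij}\;u_i^*(u_j)\Big)_{i,j\in A}\tag{5}$$

is invertible.

**Lemma 2.** *For every branch there is a solution from $x^0$ with $\dot x_Z(0^+)=u$. A nondegenerate branch persists under small changes of $M$ and $b$, and under changes of the norm that are $C^1$-small near the vectors $u_i$, $i\in A$, and uniformly small on $B$.*

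*Proof.* If $u$ is eliminated through (4), the map $\mu_A\mapsto(\|u_i\|)_{i\in A}$ has the negative of (5) as its Jacobian. The second claim follows from the implicit function theorem.

For the first claim, define a vector field $\Phi$ by $\Phi_j=f_j(w_j)$ for $j\notin Z\setminus A$ and $(L\Phi)_i=0$ for $i\in Z\setminus A$. Extend $u$ by $u_j=f_j(w_j(x^0))$ for $j\notin Z$, and substitute $x=x^0+t(u+z)$. For $i\in A$ we get $w_i=t(\mu_iu_i-(Lz)_i)$, so $\operatorname{sign}w_i$ is a $C^1$ function of $z$ alone. Hence $\dot x=\Phi(x)$ takes the form

$$t\dot z=Kz+r(t,z).$$

Here $K$ is a constant matrix, $r(t,0)=O(t)$, and the Lipschitz constant of $r$ in $z$ tends to zero as $(t,z)\to0$.

Put $s=\log t$, and choose $\sigma\in(0,1)$ different from the real parts of the eigenvalues of $K$. Consider continuous functions on $(-\infty,s_0]$ with the norm $\sup\exp(-\sigma s)|z(s)|$. On this space $d/ds-K$ has a right inverse bounded independently of $s_0$: integrate from $-\infty$ on the spectral subspace with real parts below $\sigma$, and from $s_0$ on its complement. For $s_0$ sufficiently negative, the contraction principle gives a solution with $z=O(t^\sigma)$.

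Along this solution $\dot x\to u$ as $t\to0$. For $i\in Z\setminus A$ we have $w_i=0$, and $\|\dot x_i\|<1$ for small $t$. By Lemma 1 it solves (2). ∎

The states in $X_Z$ form a null set when $Z\neq\emptyset$. The next lemma shows that they can nevertheless be reached from open sets.

**Lemma 3.** *Suppose that each agent in $Z=Z(x^0)$ has a neighbour outside $Z$. Let $v=Gb(x^0)$ and $g_{ji}=G_{ji}/G_{ii}$. Assume that either*

*(a) $\|v_j\|<1$ for all $j\in Z$, or*

*(b) some $i\in Z$ satisfies $0<\|v_i\|<1$ and $\|v_j+g_{ji}(\operatorname{sign}v_i-v_i)\|<1$ for all $j\in Z\setminus\{i\}$.*

*Then, for every neighbourhood $O$ of $x^0$ in $X_Z$, there is a nonempty open set of states, arbitrarily close to $x^0$, from each of which some solution reaches $O$.*

*Proof.* We use induction on the size of $Z$; the case $Z=\emptyset$ is trivial.

Assume (b) and let $Z'=Z\setminus\{i\}$. Write $v(x)=Gb(x)$. By (3), sliding on $X_{Z'}$ with $w_i\ne0$ is described by

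$$\dot w_i=\frac{v_i(x)-\operatorname{sign}w_i}{G_{ii}},\qquad\dot x_j=v_j(x)+g_{ji}\big(\operatorname{sign}w_i-v_i(x)\big)\quad(j\in Z').$$

Let $\mathcal K$ be a narrow closed convex cone with $v_i$ in its interior. For $x$ near $x^0$ and $w_i\in\mathcal K\setminus\{0\}$, the velocities $\dot x_j$, $j\in Z'$, have norm less than one, so this motion is a solution. It keeps $w_i$ in $\mathcal K$, and $\|w_i\|$ decreases at a rate bounded away from zero.

Hence all states of $X_{Z'}$ near $x^0$ with $w_i\in\operatorname{int}\mathcal K$ reach $O$. They form a nonempty relatively open set, at whose points (a) holds for $Z'$. The induction hypothesis applies.

Now assume (a). The maximum principle gives $0\le g_{ji}<1$ for $j\ne i$. If $v\neq0$, then (b) holds for an index $i$ that maximizes $\|v_i\|$. If $v=0$, the argument above works with any $i$ and $\mathcal K=\mathbb R^k$. ∎

**Theorem 1.** *Let $k\ge3$, and let the norm be $\ell_p$ with $p\in[1,\infty]\setminus\{2\}$. There is a network of seven agents, three of them with $f_i(w)=w$ and four with the signum law, that has a continuum of solutions from each state in a nonempty open set.*

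*Proof.* Let $e_1,e_2,e_3$ be the normalized cyclic shifts of $(\alpha,-1,-1)$. For $1<p<\infty$, take $\alpha$ strictly between $2$ and $2^{1/(p-1)}$. Then

$$e_i^*(e_1+e_2+e_3)<0\qquad(i=1,2,3),\tag{6}$$

since the left side has the sign of $(\alpha-2)(\alpha^{p-1}-2)$. The same inequality holds for $p=1$ with $\alpha=3$, and for $p=\infty$ with $\alpha=3/2$. If $k>3$, append small positive coordinates before normalizing. The norm is $C^1$ near each $e_i$.

Let the signum agents $Z=\{1,2,3\}$ form a triangle with unit weights. Join each $i\in Z$ to a linear agent $i+3$ with weight $\kappa$, and join a signum agent $7$ to agent $4$. As $\kappa\to0$, every entry of $\kappa G$ tends to $1/3$. By (6) we can fix $\kappa$ so that $e_i^*((Ge)_i)<0$ for all $i\in Z$. Then

$$\|e_i+\mu(Ge)_i\|<1\qquad\text{for all small }\mu>0.$$

The determinant of $\big([(M+\mu I)^{-1}]_{ij}e_i^*(e_j)\big)$ is a rational function of $\mu$ that is nonzero for large $\mu$. Fix a small $\mu>0$ at which it is nonzero.

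Put $b=(M+\mu I)e$. Choose $x^0$ with $w_Z=0$, $w_{i+3}=b_i/\kappa$ and $w_7=-\sum_ib_i/\kappa$. The last vector is a nonzero multiple of $e_1+e_2+e_3$. At $x^0$ there are two nondegenerate branches:

- $A=\emptyset$, with $u=Gb=e+\mu Ge$;
- $A=Z$, with $u=e$.

Both persist on a neighbourhood $O$ of $x^0$ in $X_Z$. From any point of $O$, a solution can therefore slide for an arbitrary short time and then leave $X_Z$. Lemma 3(a) shows that $O$ is reached from an open set. ∎

Finite-time consensus in [1] requires a single continuous agent. That agent can push in only one direction, so a different construction is needed.

**Theorem 2.** *For each $k\ge4$ there is $p_0<\infty$ such that the following holds for the $\ell_p$ norm with $p\in[p_0,\infty]$. There is a graph with ten signum agents and one continuous agent $c$ such that:*

*(i) for $f_c(w)=w$, each state in a nonempty open set has more than one solution;*

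*(ii) for a suitable law $f_c$ satisfying Assumption 1, all solutions reach a static consensus in finite time, and the consensus values attainable from each state in a nonempty open set form a compact connected set with more than one point.*

*Proof.* Number the first four coordinates $0,1,2,3$. All prescribed vectors vanish in the remaining ones. Write $(\alpha;\beta)=(\alpha,\beta,\beta,\beta)$ and $\mathbf1=(1;1)$, and let $\mathbf1_j$ be the $j$th coordinate vector. Below, $j$ ranges over $1,2,3$.

*The network.* The signum agents are $h$, $\tau$, $\tau'$, $l$, and the three pairs $j,j'$. The edges are as follows.

| edge | $hj$ | $jj'$ | $h\tau$ | $\tau\tau'$ | $ch$ | $cj$ | $cl$ |
|---|---|---|---|---|---|---|---|
| weight | $9$ | $1$ | $0.4$ | $1.2$ | $\kappa$ | $\sigma\kappa$ | $1$ |

For small $\delta>0$ define

$$F=(F_0;F_1)=(0.6+271.7\delta;\ 4.2-63.3\delta),\qquad\sigma=109\delta/F_1,$$

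$$q_j=(1-\delta-\sigma F_0;\,-1)+2\,\mathbf1_j .$$

Note that $\|q_j\|_\infty=1$. Let $Z=\{h,1,2,3,\tau\}$ and $f_c(w)=w$. Choose $x^0$ with

$$w_Z=0,\qquad w_{j'}=q_j,\qquad w_{\tau'}=-\mathbf1,\qquad w_c=F/\kappa,$$

and with $w_l$ determined by $\sum_iw_i=0$. For small $\kappa$ we have $Z(x^0)=Z$.

*Two branches.* First consider (4) for $p=\infty$ in the limit $\kappa\to0$. We take $\mu_\tau=0$, which gives $u_\tau=(u_h-3\cdot\mathbf1)/4$. The remaining equations are

$$(10+\mu_j)u_j=9u_h+(1;-1)+2\,\mathbf1_j+\delta(-1;109),$$

$$(27.3+\mu_h)u_h=9(u_1+u_2+u_3)+F-0.3\cdot\mathbf1.$$

At $\delta=0$ they have the solution

$$\mu=0,\qquad u_h=\mathbf1,\qquad u_j=(1;0.8)+0.2\,\mathbf1_j,\qquad u_\tau=-\tfrac12\mathbf1.\tag{7}$$

We continue (7) in $\delta$ in two ways:

- (I) $A=\{h\}$, with coordinate $0$ of $u_h$ held at $1$;
- (II) $A=\{1,2,3\}$, with coordinate $j$ of $u_j$ held at $1$.

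In each case the Jacobian is, up to sign, the matrix (5) with these coordinate functionals in place of $u_i^*$. In case (I) it is $G_{hh}>0$. In case (II) it is the entrywise product of $G_{AA}$ with the matrix having $1$ on the diagonal and $0.8$ elsewhere, which is positive definite by the Schur product theorem. So both continuations exist, and they are symmetric in the indices $1,2,3$.

Up to $O(\delta^2)$, write $u_h=\mathbf1+\delta(\alpha;\beta)$, $\mu_h=\delta m$ and $\mu_j=\delta m'$. Coordinates $0$ and $j$ of $u_j$ are then

$$1+\tfrac{\delta}{10}(9\alpha-1-m')\qquad\text{and}\qquad1+\tfrac{\delta}{10}(9\beta+109-m'),$$

and the equation for $u_h$ becomes

$$3\alpha+m+2.7m'=269,\qquad3\beta+m+2.34m'=231.$$

The solutions are

$$\text{(I)}\ \ (\alpha,\beta,m,m')=(0,-\tfrac{38}3,269,0),\qquad\text{(II)}\ \ (\alpha,\beta,m,m')=(-\tfrac13,-1,0,100).$$

In both cases $\mu_i>0$ on $A$, and every coordinate not held at $1$ has modulus less than one for small $\delta>0$. So we have two nondegenerate branches. Since $\sigma=O(\delta)$, their values of $u_h+\sigma\sum_ju_j$ differ.

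*Proof of (i).* Condition (b) of Lemma 3 holds at (7) with $i=\tau$. Indeed, $\operatorname{sign}u_\tau-u_\tau=-\frac12\mathbf1$, the first four coordinates of $u_h$ and $u_j$ lie in $[0.8,1]$, and $0<g_{h\tau},g_{j\tau}<1$. The condition is open, so it holds for small $\delta$.

Fix such a $\delta$. As $p\to\infty$, the $\ell_p$ norm converges to the $\ell_\infty$ norm locally uniformly, and in $C^1$ near each vector with a unique coordinate of largest modulus. Hence all the properties above hold whenever $\kappa$ and $1/p$ are small, at every point of a neighbourhood $O$ of $x^0$ in $X_Z$.

Lemmas 2 and 3 give a bounded open set $U$, close to $x^0$, with two solutions from each of its points. They agree until they reach $O$, where they give different velocities to

$$\hat x=x_h+\sigma(x_1+x_2+x_3).$$

*Proof of (ii).* We first show that $\|w_c\|$ can serve as a clock. Write

$$w_c=(x_l-x_c)+y,\qquad y=\kappa\big(\hat x-(1+3\sigma)x_c\big).$$

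Moving $x^0_l$ by $-F/\kappa$ makes every $w_i$ bounded as $\kappa\to0$, and the smallest positive eigenvalue of $L$ is at least a constant times $\kappa$. So the configuration $x^0$ has diameter $O(1/\kappa)$. By Lemma 1, $y=O(1)$ along all solutions from $U$, for every admissible law $f_c$.

Whenever $\|w_c\|\ge1/\kappa$, it follows that

$$\dot w_c=-\operatorname{sign}w_c-d_cf_c(w_c)+O(\kappa),\qquad\text{so}\qquad\tfrac{d}{dt}\|w_c\|\le-\tfrac12\tag{8}$$

for small $\kappa$. On $U$ and $O$ we have $\|w_c\|>1/\kappa$. Thus $\|w_c\|$ passes each level $r\in(1/\kappa,\|w_c(0)\|]$ exactly once, at a time $t_r$ that is a bi-Lipschitz function of $r$.

Let $x,x'$ be the two solutions from (i), and suppose that $x_c(t_r)=x_c'(t_r')$ for all these $r$. Differentiating in $r$ and taking norms gives $r|dt_r/dr|=r|dt_r'/dr|$, so $t_r=t_r'$. Hence $x_c=x_c'$ and $w_c=w_c'$ until the level $1/\kappa$ is reached. During this time $x_l\neq x_c$, so the equation $\dot x_l=\operatorname{sign}(x_c-x_l)$ gives $x_l=x_l'$. Then $\hat x=\hat x'$, a contradiction. Therefore $x_c(t_r)\ne x_c'(t_r')$ for some $r$, which we may take to be rational and less than $\|w_c(0)\|$.

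For rational $r>1/\kappa$ and a positive integer $n$, consider the states in $U$ with $\|w_c\|\ge r+1/n$ that have two solutions satisfying $\|x_c(t_r)-x_c'(t_r')\|\ge1/n$. These sets cover $U$, and they are closed in $U$ by (F1) and (8). By Baire's theorem, one of them contains a nonempty open set $U'$. Fix its $r$ and $n$.

Now replace the law by $f_c(w)=\gamma(\|w\|)w$, where $\gamma=1$ on $[r,\infty)$, $\gamma=\varepsilon$ on $[0,r-\varepsilon]$, and $\gamma$ is affine in between. Solutions from $U'$ are unchanged up to time $t_r$.

Let $E=\frac12x^\top Lx$. Since $w_c=-\sum_{i\in\mathcal I_d}w_i$, there are constants $C_1,C_2>0$, independent of $\varepsilon$, such that

$$\dot E\le-\sum_{i\in\mathcal I_d}\langle w_i,\dot x_i\rangle\le-C_1\|w_c\|,\qquad\dot E\le-C_2\sqrt E,$$

with the Euclidean inner product. The second inequality is the estimate of [1]. It gives consensus within a time that is bounded on bounded sets, and the consensus is static because $f_c(0)=0$.

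By (8), the gain exceeds $\varepsilon$ for a time of at most $2\varepsilon$ after $t_r$. So the distance travelled by agent $c$ after $t_r$ is at most $2\varepsilon r+\varepsilon E(0)/C_1$. For small $\varepsilon$ this is less than $1/(2n)$ throughout $U'$, and the two solutions have different consensus values. The set of all consensus values is compact and connected by (F2). ∎

### 4.3 Arbitrary norms

The construction of Theorem 1 has no planar analogue. In the plane $\Pi$ is nonexpansive for the antinorm [14], so (4) cannot have two different branches. Instead we amplify a perturbation by infinitely many switchings.

In Lemmas 4 and 5 we take $k=2$. Consider $N$ signum agents, coupled by a Laplacian $L_0$, and attach three continuous leaves with unit weights to each of them. With $Z=\mathcal I_d$ we have $M=L_0+3I$. The numbers $\pi_{ij}=a_{ij}/d_i$, $i,j\in Z$, have row sums at most some $q<1$. Given smooth unit vectors $e_1,\dots,e_N$, put

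$$R_{ij}=G_{ij}\,e_i^*(e_j).$$

**Lemma 4.** *(i) All principal minors of $R$ are positive. In particular, $Q=R^{-1}$ exists and has positive principal minors.*

*(ii) Define projections of $\mathbb R^N$ by $P_i\mu=\mu-\mu_iQ_{\cdot i}/Q_{ii}$. If the norm is not induced by an inner product, then $N$, $L_0$ and the $e_i$ can be chosen so that some product of the $P_i$ has spectral radius greater than one.*

*Proof.* (i) Let $\mu$ be supported on $A$ with $(R\mu)_A=0$, and put $\xi=G(\mu_je_j)_j$. Then $e_i^*(\xi_i)=0$ for $i\in A$. Hence $\xi_i=T_{e_i}\sum_j\pi_{ij}\xi_j$ for $i\in A$, and $\xi_i=\sum_j\pi_{ij}\xi_j$ otherwise. By (1), $\max_i\|\xi_i\|_{\rm a}\le q\max_i\|\xi_i\|_{\rm a}$, so $\xi=0$ and $\mu=0$.

Thus no principal minor vanishes. The same holds with $M+\theta I$ in place of $M$ for every $\theta\geq0$, and $\theta R\to I$ as $\theta\to\infty$. So the minors are positive.

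(ii) *Step 1: block projections.* Let $H_A\mu$ be the vector supported on $A$ such that $(RH_A\mu)_A=(R\mu)_A$. We claim that it suffices to find a product of maps $H_A$ with spectral radius greater than one.

Suppose that all products of the $P_i$ have spectral radius at most one. Let $\mathcal S$ be the closed convex hull of these products and $I$. It is closed under multiplication, and $|\operatorname{tr}X|\le N$ on $\mathcal S$. Applying this bound to powers shows that every element of $\mathcal S$ has spectral radius at most one.

Let $S=Z\setminus A$ be nonempty, and put

$$X=\tfrac12I+\frac1{2|S|}\sum_{i\in S}P_i.$$

Then $(X\mu)_S=(I-Q_{SS}D)\mu_S$ for a positive diagonal matrix $D$, and $(RX\mu)_A=(R\mu)_A$. The eigenvalues of $I-Q_{SS}D$ lie in the disc $|\lambda-\frac12|\le\frac12$, because $2X-I\in\mathcal S$. They differ from $1$ by (i). Therefore $X^n\to H_A$, so $H_A\in\mathcal S$. This proves the claim.

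*Step 2: a failure of Euclidean geometry.* There are unit vectors $z,z'$ with

$$\|z-z'\|=\tfrac32,\qquad\|z+\tfrac54z'\|\ne\tfrac32.$$

To see this, we use a recurrence argument of a kind familiar from characterizations of inner product spaces [15]. Suppose that no such pair exists. Choose unit vectors $z_0,z_2$ with $\|z_0+z_2\|=\frac32$, put $z_1=\frac23(z_0+z_2)$, and define $z_{n+1}=\frac32z_n-z_{n-1}$.

If $z_{n-1},z_n,z_{n+1}$ are unit vectors, take $z=z_{n-1}$ and $z'=-z_{n+1}$. Then $\|z-z'\|=\frac32$, and $z_{n+2}=-\frac23(z+\frac54z')$ is again a unit vector. The points $z_n$ are dense in an ellipse centred at the origin, since $\arccos\frac34$ is not a rational multiple of $\pi$. So the unit circle is an ellipse, contrary to the hypothesis.

Choose $\gamma>0$ with $\|z+\gamma z'\|=\frac32$, and put $g=(1+\gamma)^{-1/2}$. Then $0<g<1$ and $\frac32g\neq1$.

*Step 3: an expanding loop.* Consider the following reversible moves on pairs $(y_1,y_2)$ of plane vectors, together with their mirror images under the exchange of indices.

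- (A) If $y_2=0$, replace $y_1$ by any vector of the same norm.
- (B) Replace $y_1$ by any $y_1'$ of the same norm, and $y_2$ by $y_2+g(y_1-y_1')$.

Since $g^2(1+\gamma)=1$, they allow the sequence

$$(z,0)\to\big(z',g(z-z')\big)\to\big(0,g(z+\gamma z')\big)\to\big(0,\tfrac32gz\big).$$

The mirror sequence continues to $((\frac32g)^2z,0)$. Reverse the whole loop if $\frac32g<1$. Using (A) at both ends, we obtain a finite sequence of moves from $(e_0,0)$ to $(\lambda e_0,0)$, where $e_0$ is a smooth unit vector and $\lambda>1$.

We next approximate the moves by linear maps. For a smooth unit vector $e$ let $E_ey=e^*(y)e$, and define

$$\mathsf A_e(y_1,y_2)=\big(E_e(y_1+gy_2),\,0\big),\qquad\mathsf B_e(y_1,y_2)=\big(E_ey_1,\ y_2+g(y_1-E_ey_1)\big).$$

Let smooth vectors $v_1,\dots,v_n$ run monotonically along an arc of the unit circle. Then

$$0\le1-v_{l+1}^*(v_l)\le(v_{l+1}^*-v_l^*)(v_{l+1}-v_l).$$

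The sum of these terms is at most the mesh times the length of the dual unit circle. Hence, if $\|y\|=\|y'\|$, a product $E_{v_n}\cdots E_{v_1}$ can map $y$ arbitrarily close to $y'$. Such products have norm at most one.

So chains of maps $\mathsf A_e$ or $\mathsf B_e$ approximate the moves, and they have uniformly bounded norms. It follows that a finite product of these maps and their mirror images, ending with $\mathsf A_{e_0}$, sends $(e_0,0)$ to $(\lambda'e_0,0)$ with $\lambda'>1$.

*Step 4: realization.* Let $\mathcal V$ be a finite set of smooth unit vectors that contains those used in Step 3. Let it also contain two vectors $e',e''$ whose functionals $e'^*,e''^*$ are independent; then $e',e''$ are independent as well.

Take two groups of agents, each with one agent for every vector in $\mathcal V$. Use the weight $\Omega$ inside each group and $\omega/|\mathcal V|$ between the groups, where $\omega/(3+\omega)=g$. As $\Omega\to\infty$, $G$ tends to a positive multiple of the matrix with entries $1$ inside the groups and $g$ between them.

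Let $y_s$ be the sum of $\mu_ie_i$ over group $s$. In the limit, up to that multiple,

$$(R\mu)_i=e_i^*(y_1+gy_2)\ \text{ in group 1},\qquad(R\mu)_i=e_i^*(gy_1+y_2)\ \text{ in group 2}.$$

If $A$ consists of the agent $e$ of group 1, then $H_A$ acts on $(y_1,y_2)$ as $\mathsf A_e$. If $A$ also contains the agents $e',e''$ of group 2, then $H_A$ preserves $gy_1+y_2$ and $e^*(y_1)$, so it acts as $\mathsf B_e$. In both cases the limit of $R_{AA}$ is invertible, so $H_A$ is continuous at $\Omega=\infty$.

The product corresponding to Step 3 therefore has the eigenvalue $\lambda'$ in the limit. An eigenvector is the coordinate vector of agent $e_0$ in group 1. For large finite $\Omega$, the spectral radius of this product still exceeds one. ∎

Fix such a graph and such a product $W=P_{i_r}\cdots P_{i_1}$. Choose $\Lambda>1$ below the spectral radius of $W$ and different from the moduli of its eigenvalues. We now construct laws for the leaves, together with a reference solution near which perturbations are repeatedly multiplied by $W$.

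Divide $[0,1]$ into $r$ consecutive slots. Choose smooth $1$-periodic functions $\hat m_i,\hat s_i\ge0$ with $\hat m_i\hat s_i=0$ and the following behaviour in slot $l$:

- for $j\ne i_l$, we have $\hat m_j=1$;
- $\hat m_{i_l}$ equals $1$ at both ends, and vanishes on a subinterval over which $\hat s_{i_l}$ has integral $1$.

With $\theta=-1/t$, put

$$\bar m_i(t)=\Lambda^\theta\hat m_i(\theta),\qquad\bar s_i(t)=t^{-2}\Lambda^\theta\hat s_i(\theta).$$

These functions extend smoothly by zero to $t\le0$. We seek a solution $\bar x$, for small $t\geq0$, with

$$\bar w_i=\bar m_ie_i,\qquad\dot{\bar x}_i=(1-\bar s_i)e_i\qquad(i\in Z).$$

This satisfies $\dot{\bar x}_i\in\operatorname{Sign}\bar w_i$. By (3), the velocities of the leaves of $i$ must add up to

$$\bar b_i(t)=\dot{\bar m}_ie_i+\sum_jM_{ij}(1-\bar s_j)e_j.$$

Start the signum agents at the origin, and the three leaves of each agent at Euclidean unit vectors with sum zero. Give a leaf $\lambda$ the velocity $\gamma_\lambda\bar w_\lambda$. For each $i$, set one gain equal to a large constant $\Gamma$ and solve $\sum_\lambda\gamma_\lambda\bar w_\lambda=\bar b_i(t)$ for the other two. This defines a smooth differential equation for the leaves, and $\gamma_\lambda(0)=\Gamma+O(1)$.

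For large $\Gamma$, on a short time interval, all gains are positive and each $|\bar w_\lambda|$ has negative derivative. So $\gamma_\lambda(t)=\varphi_\lambda(|\bar w_\lambda(t)|)$ for a smooth positive function $\varphi_\lambda$, which we take to be constant near zero. With the laws $f_\lambda(w)=\varphi_\lambda(|w|)w$, the function $\bar x$ is a solution of (2).

Consider the cycle $J_\nu=[1/\nu,1/(\nu-1)]$, and put

$$\eta=\Lambda^{-\nu},\qquad\chi=\nu^2\eta.$$

All asymptotic notation below refers to $\nu\to\infty$. The cycle has length $O(\nu^{-2})$. On it, $\bar m_i=O(\eta)$, $\bar s_i=O(\chi)$ and $\bar b=Me+O(\chi)$. Fix $q'\in(q,1)$ and, for a constant $K$ chosen below, define

$$U_i=\{u\in B:\|u-e_i\|_{\rm a}\le K\chi\},\qquad V_i=\{v:\|v-e_i\|_{\rm a}\le q'K\chi\},\qquad\mathcal K_i^\nu=\mathbb R_{\ge0}V_i.$$

For another trajectory $x$, write $\Delta x=x-\bar x$, $m_i=e_i^*(w_i)$ and $\Delta m=m-\bar m$.

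Split $\mathbb R^N=E^+\oplus E^-$ into the expanding and contracting subspaces of $W/\Lambda$. Choose norms on them in which $W/\Lambda$ is a strict expansion and a strict contraction, respectively, and let $|\mu|_W=\max(|\mu^+|_W,|\mu^-|_W)$. A state at time $1/\nu$ is *good* if

$$w_i\in\mathcal K_i^\nu\ \ (i\in Z),\qquad|\Delta x_\lambda|\le\eta\ \text{ for all leaves},\qquad|\Delta m|_W\le\varepsilon\eta.$$

**Lemma 5.** *There is $K$ such that the following holds for every sufficiently small $\varepsilon>0$ and all large $\nu$. From each good state there is a solution on $J_\nu$ along which $w_i\in\mathcal K_i^\nu$, each $\Delta x_\lambda$ changes by $o(\eta)$, and*

$$\Delta m\big(1/(\nu-1)\big)=W\Delta m(1/\nu)+o(\eta).$$

*The errors are uniform over good states.*

*Proof.* *Step 1: a solution inside the cones.* We have $\operatorname{sign}v=e_i+T_{e_i}(v-e_i)+o(\chi)$ on $V_i$. By (1), for large $\nu$ both $\operatorname{sign}$ and $\Pi$ map $V_i$ into $U_i$.

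Work in the region $|x-\bar x(t)|<\chi$, treating time as an extra state variable. There $b(x)=Me+O(\chi)$, with a constant independent of $K$. For $u\in\prod_jU_j$, the vector

$$v_i(u)=\sum_j\pi_{ij}u_j+\frac{b_i(x)}{d_i}=e_i+\sum_j\pi_{ij}(u_j-e_j)+O(\chi)$$

lies in $V_i$, provided that $K$ is large. With $\dot x_Z=u$, equation (3) reads $\dot w_i=d_i(v_i(u)-u_i)$.

Suppose that $w_i\in\mathcal K_i^\nu$ for all $i\in Z$. Brouwer's theorem gives $u\in\prod_iU_i$ such that $u_i=\operatorname{sign}w_i$ if $w_i\ne0$, and $u_i=\Pi v_i(u)$ if $w_i=0$. Then $\dot w_i\in\mathcal K_i^\nu+\mathbb Rw_i$, so this velocity is tangent to the cone constraints. By (F3), there is a solution with $w_i\in\mathcal K_i^\nu$ and $\dot x_i\in U_i\cap\operatorname{Sign}w_i$, which can be continued as long as it stays in the region.

We have the identity

$$\Delta w_i=-(M\Delta x_Z)_i+\sum_{\lambda\text{ leaf of }i}\Delta x_\lambda.\tag{9}$$

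It shows that $\Delta x=O(\eta)$ at a good state. Since $\Delta\dot x=O(\chi)$ in the region, $\Delta x=O(\eta)=o(\chi)$ throughout $J_\nu$. So the solution never leaves the region. The leaves obey Lipschitz laws, so each $\Delta x_\lambda$ changes by $O(\eta\nu^{-2})=o(\eta)$.

*Step 2: reduction to scalars.* Put $s_i=1-e_i^*(\dot x_i)\ge0$. If $m_i>0$, then $\dot x_i$ is a unit vector within $O(\chi)$ of $e_i$. Differentiability of the norm at $e_i$ then gives $s_i=o(\chi)$. The integral of such a term over $J_\nu$ is $o(\eta)$.

The cone condition gives $\Delta w_i=\Delta m_i\,e_i+o(\eta)$. Multiply (9) by $G$, apply $e_i^*$ to the $i$th component, and use $-e_i^*(\Delta\dot x_i)=s_i-\bar s_i$. For $t_0\le t$ in $J_\nu$ we obtain

$$\Delta m(t)-\Delta m(t_0)=Q\int_{t_0}^t(s-\bar s)\,dt+o(\eta).\tag{10}$$

*Step 3: one slot.* Consider a slot with index $i$ that starts at time $t_0$, and suppose that $\Delta m(t_0)=O(\varepsilon\eta)$. For $j\ne i$ we have $\bar m_j\ge\eta$ and $\bar s_j=0$. As long as $m_j>0$ for all these $j$, (10) becomes

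$$\Delta m(t)=\Delta m(t_0)+\phi(t)\,Q_{\cdot i}+o(\eta),\qquad\phi(t)=\int_{t_0}^t(s_i-\bar s_i)\,dt.$$

Where $\Delta m_i>0$ we have $m_i>0$, so $\dot\phi\le o(\chi)$. Where $\Delta m_i<0$ we have $\bar m_i>0$, so $\bar s_i=0$ and $\dot\phi\ge0$. Since $Q_{ii}>0$, it follows that

$$|\Delta m_i(t)|\le|\Delta m_i(t')|+o(\eta)\qquad(t_0\le t'\le t).\tag{11}$$

Hence $\phi$ and $\Delta m$ are $O(\varepsilon\eta)$. For small $\varepsilon$ and large $\nu$, this keeps $m_j\ge\eta/2$ for all $j\neq i$ throughout the slot.

On the subinterval where $\bar m_i=0$, we have $\Delta m_i\ge0$ and $\int\bar s_i\,dt\ge\eta$. If $\Delta m_i$ were positive on all of it, $\phi$ would fall by at least $\eta-o(\eta)$, which is impossible for small $\varepsilon$. So $\Delta m_i$ vanishes at some time, and by (11) it is $o(\eta)$ at the end of the slot.

At that time, therefore, $\phi=-\Delta m_i(t_0)/Q_{ii}+o(\eta)$ and $\Delta m=P_i\Delta m(t_0)+o(\eta)$. Composing the $r$ slots proves the lemma. ∎

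We can now answer the question of Section 3.

**Theorem 3.** *Let $\|\cdot\|$ be any norm on $\mathbb R^k$. Every network satisfying Assumption 1 has exactly one solution from every initial state if and only if the norm is induced by an inner product. For every other norm, uniqueness fails on a network whose continuous laws are all $C^\infty$.*

*Proof.* *Sufficiency* is Proposition 1(i).

*Necessity.* By the Jordan–von Neumann theorem [15], a norm that does not come from an inner product has a two-dimensional subspace with the same property. The laws $\varphi_\lambda(|w|)w$ are defined on all of $\mathbb R^k$, and by Lemma 1 solutions in that subspace are solutions in $\mathbb R^k$. So we may assume $k=2$.

Take the network constructed above, and suppose that it has a unique solution from every state. By (F1) its solutions form a continuous semiflow, and Lemma 5 describes this semiflow.

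Call a continuous path of good states at time $1/\nu$ a *crossing* if it starts at $\bar x(1/\nu)$ and ends at a state with $|\Delta m^+|_W=\varepsilon\Lambda^{-\nu}$. Crossings exist for all large $\nu$. To obtain one, keep the leaves at their reference positions and move the signum agents so that $\Delta w_i=\Delta m_i\,e_i$, with $\Delta m$ running along a segment in $E^+$.

Apply the semiflow over $J_\nu$ to a crossing, with $\nu>\nu_0$ and $\nu_0$ large. By Lemma 5, the image has the following properties.

- It starts at $\bar x(1/(\nu-1))$.
- Along it, $w_i\in\mathcal K_i^\nu\subset\mathcal K_i^{\nu-1}$, $|\Delta x_\lambda|\le\Lambda\eta$ and $|\Delta m^-|_W\le\varepsilon\Lambda\eta$.
- At its end, $|\Delta m^+|_W>\varepsilon\Lambda\eta$.

So an initial portion of the image is a crossing at time $1/(\nu-1)$.

By induction, for every $\nu>\nu_0$ there is a solution that is within $O(\Lambda^{-\nu})$ of $\bar x(1/\nu)$ at time $1/\nu$, and that satisfies $|\Delta m^+|_W=\varepsilon\Lambda^{-\nu_0}$ at time $1/\nu_0$. As $\nu\to\infty$, the starting states tend to $\bar x(0)$ and the elapsed times tend to $1/\nu_0$. By continuity of the semiflow, the final states tend to $\bar x(1/\nu_0)$. This contradicts $|\Delta m^+|_W=\varepsilon\Lambda^{-\nu_0}$. ∎

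**Remark 1.** For an inner product norm, $R$ is symmetric and positive definite by the Schur product theorem, and the $P_i$ are orthogonal projections for the form $\mu^\top R\mu$. No product of them can expand, in agreement with Proposition 1.

## 5 Conclusion

The norm in the direction-preserving signum does not affect finite-time convergence with one continuous agent, but it decides whether the protocol is deterministic on all networks. Inner product norms are the only ones that guarantee this under Assumption 1. With any other norm, a designer can recover uniqueness by limiting the continuous agents to unit speed.

The network in Theorem 3 uses many continuous agents, and the one in Theorem 1 uses three. With exactly one continuous agent of unrestricted speed, we have shown nonuniqueness only for $k\ge4$ and $p$ large or infinite. The remaining non-Euclidean cases with a single continuous agent are open.

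## References

[1] J. Wei, B. Besselink, J. Wu, H. Sandberg, K. H. Johansson. Finite-time consensus protocols for multi-dimensional multi-agent systems. arXiv:1705.02189, 2017.

[2] J. Cortés. Finite-time convergent gradient flows with applications to network consensus. *Automatica* 42, 2006.

[3] J. Wei, A. R. F. Everts, M. K. Camlibel, A. J. van der Schaft. Consensus problems with arbitrary sign-preserving nonlinearities. arXiv:1508.02080, 2015.

[4] M. Li, H. Wang, D. Li. From control to opinion dynamics: signum consensus protocol on arbitrary weighted directed graphs. arXiv:2509.06080, 2025.

[5] B. Piccoli, F. Rossi. Generalized solutions to bounded-confidence models. arXiv:2012.00755, 2020.

[6] Y. J. Lootsma, A. J. van der Schaft, M. K. Camlibel. Uniqueness of solutions of linear relay systems. *Automatica* 35, 1999.

[7] A. Y. Pogromsky, W. P. M. H. Heemels, H. Nijmeijer. On solution concepts and well-posedness of linear relay systems. *Automatica* 39, 2003.

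[8] A. Mandelbaum. The dynamic complementarity problem. Unpublished manuscript, 1987.

[9] A. Bernard, A. El Kharroubi. Régulations déterministes et stochastiques dans le premier orthant de $\mathbb R^n$. *Stochastics and Stochastics Reports* 34, 1991.

[10] D. E. Stewart. Uniqueness for solutions of differential complementarity problems. *Mathematical Programming* 118, 2009.

[11] R. F. Bass, K. Burdzy. Uniqueness for the Skorokhod problem in an orthant: critical cases. arXiv:2407.05140, 2024.

[12] P. Dupuis, H. Ishii. On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications. *Stochastics and Stochastics Reports* 35, 1991.

[13] D. G. de Figueiredo, L. A. Karlovitz. On the radial projection in normed spaces. *Bulletin of the American Mathematical Society* 73, 1967.

[14] H. Martini, K. J. Swanepoel. Antinorms and Radon curves. *Aequationes Mathematicae* 72, 2006.

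[15] D. Amir. *Characterizations of Inner Product Spaces.* Birkhäuser, 1986.

[16] A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides.* Kluwer, 1988.

[17] J.-P. Aubin, A. Cellina. *Differential Inclusions.* Springer, 1984.
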